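\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ee}{\mathbb{E}_{\mathrm e}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\epol}{\pi^{\mathrm e}}
\newcommand{\bpol}{\pi^{\mathrm b}}
\newcommand{\cm}{\mathcal{M}_{\mathrm{TMDP}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TI}{\mathrm{TI}}
\newcommand{\MO}{\mathrm{MO}}
\newcommand{\PR}{\mathrm{PR}}
\allowdisplaybreaks

\title{A Short Proof of the Efficiency Bounds for Natural Stochastic Policies in Offline Reinforcement Learning}
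\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kallus and Uehara on the efficient influence function and efficiency bound for evaluating a tilting policy in a Markov decision process. Pairing the density ratios of one distribution with the value functions of another gives an exact formula for the difference of the two policy values. The influence function can be read off this formula, with no derivative of a policy or a value function and no projection onto a tangent space. The same argument covers modified treatment policies and shows that the bounds are attained. Two statements in the arXiv version of the original paper are false as printed, and we prove corrected versions. The variance formula for tilting policies lacks a centering term, and the influence function for modified treatment policies is valid but generally not efficient. The polynomial dependence on the horizon holds in both cases.
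\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy evaluation (OPE) uses trajectories logged under a behavior policy to estimate the value of a different policy. In observational studies, a realistic candidate is often a modest change to current practice. Such a \emph{natural stochastic policy} is a function of the unknown behavior policy, so uncertainty about the latter adds to the estimation error.

\citet{KU}, henceforth KU, studied this error in time-varying Markov decision processes (TMDPs).\footnote{All references to KU are to the arXiv version. We have not compared it with the journal version.} Their main result, Theorem~2, gives the efficient influence function (EIF) for \emph{tilting policies} and shows that the efficiency bound is at most $CC'R_{\max}^2H^2$, where $H$ is the horizon and $C,C'$ bound the density ratios. Their Theorem~3 is its counterpart for \emph{modified treatment policies}. The proofs differentiate the trajectory integral factor by factor and then project the result onto the tangent space of the Markov model.

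In this paper we avoid both calculations. The value functions of a policy tilted by $u_t$ satisfy
\begin{equation}\label{eq:bellman}
\E[u_t(a_t)(r_t+v_{t+1}-v_t)\mid s_t]=0,
\end{equation}
and the weight $u_t$ here is \emph{the same for every distribution in the model}. Take the density ratios $\mu_t$ of one distribution $P$ and the value functions $v_t'$ of another, $P'$, and form
\[
\Psi=v_1'+\sum_{t=1}^H\mu_t(r_t+v'_{t+1}-v'_t).
\]
Under $P$ the means of the terms telescope, leaving the policy value $J$. Under $P'$ the sum has mean zero by \eqref{eq:bellman}, since $\mu_t$ is $u_t$ times a function of the state, and this leaves $J'$. Hence
\begin{equation}\label{eq:idea}
J'-J=\int\Psi\,\rd(P'-P),
\end{equation}
with no remainder. Letting $P'\to P$ gives a gradient of $J$. This gradient is the score of an explicit submodel, so it is efficient.

The proof needs only KU's boundedness assumptions, allows general state and action spaces, and applies along all submodels that are differentiable in quadratic mean. \Cref{tab:bounds} summarizes the bounds. The middle column differs from KU's Table~1 because of the two corrections, which \cref{rem:center,rem:counter} justify by counterexample.

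\Cref{sec:setup} fixes notation and reviews earlier derivations. \Cref{sec:bounds} states the efficiency bounds, \cref{sec:est} shows that they are attained, and \cref{sec:conc} concludes. The proofs are in \cref{sec:proofs}.

\begin{table}[t]
\centering
\caption{Efficiency bounds in a TMDP.}\label{tab:bounds}
{\small
\begin{tabular}{lll}\toprule
Policy & Excess over (a) & Upper bound\\\midrule
(a) Pre-specified & $0$ & $CC'R_{\max}^2H^2/4$\\
(b) Tilting & $\sum_{t=1}^H\E[\var[\mu_t(q_t-v_t)\mid s_t]]$ & $CC'R_{\max}^2H^2/4$\\
(c) Modified treatment & $\sum_{t=1}^H\E[w_t^2\var[q_t^\tau\mid s_t]]$ & $CC'R_{\max}^2H^2/4$\\\bottomrule
\end{tabular}}
\end{table}

\section{Setup and Background}\label{sec:setup}

\subsection{Problem Setup and Definitions}

States $s_t$ and actions $a_t$ lie in standard Borel spaces, and rewards $r_t$ lie in $[0,R_{\max}]$. Under a policy $\pi$, the trajectory $(s_1,a_1,r_1,\dots,s_{H+1})$ has law
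\begin{equation}\label{eq:law}
p_1(\rd s_1)\prod_{t=1}^H\pi_t(\rd a_t\mid s_t)\,p_t(\rd r_t\mid s_t,a_t)\,p_{t+1}(\rd s_{t+1}\mid s_t,a_t).
\end{equation}
We call the kernels in \eqref{eq:law} its \emph{factors}. We write $P,\E$ when $\pi$ is the behavior policy $\bpol$, and $\Pe,\Ee$ when it is the evaluation policy $\epol$. The data are $n$ independent trajectories from $P$, and the estimand is $J=\Ee[\sum_{t=1}^Hr_t]$. Variances and the norm $\|\cdot\|_2$ refer to $P$ unless marked otherwise.

The value functions are defined by $v_{H+1}=0$ and the Bellman equations
\[
q_t=\E[r_t+v_{t+1}\mid s_t,a_t],\qquad v_t=\int q_t(s_t,a)\,\epol_t(\rd a\mid s_t).
\]
Conditional expectations of this kind are computed from the factors, so they are defined everywhere. Let $\eta_t=\rd\epol_t/\rd\bpol_t$, and let $w_t$ be the ratio of the laws of $s_t$ under $\Pe$ and $P$. Then $\mu_t=w_t\eta_t$ is the ratio of the laws of $(s_t,a_t)$. We put $\mu_0=1$. Like KU, we assume $\eta_t\le C$ and $w_t\le C'$ at the true law.\footnote{We read these bounds pointwise. If they hold only $P$-almost surely, the proofs apply, after discarding null sets, to submodels with $P_\theta\ll P$.} Necessarily $C,C'\ge1$.

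\subsection{Natural Stochastic Policies}

\begin{definition}[Tilting policy]\label{def:tilt}
For known functions $u_t\geq0$ of the action, let $z_t(s)=\int u_t(a)\bpol_t(\rd a\mid s)\in(0,\infty)$. The tilting policy is given by $\eta_t(s,a)=u_t(a)/z_t(s)$.
\end{definition}

Nonnegativity costs nothing: whenever a signed $u_t$ defines a policy, $|u_t|$ defines the same one.

\begin{definition}[Modified treatment policy]\label{def:mod}
For known measurable maps $\tau_t$, the modified treatment policy $\epol_t(\cdot\mid s)$ is the law of $\tau_t(s,a)$ when $a\sim\bpol_t(\cdot\mid s)$. We write $q_t^\tau=q_t(s_t,\tau_t(s_t,a_t))$ and $q_{H+1}^\tau=0$.
\end{definition}

The first class comes from \citet{Kennedy} and \citet{DH}, and the second from \citet{DvdL} and \citet{HR}. In either case the model $\cm$ allows any factors for which $\epol$ is defined and $\epol_t(\cdot\mid s)\ll\bpol_t(\cdot\mid s)$ for all $t,s$. This last condition, automatic for tilting, makes $J$ a function of the observed law.

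\subsection{Earlier Derivations in Off-Policy Evaluation}

KU's proof for tilting policies has three inputs. The reward and transition derivatives come from the pre-specified case \citep{DRL}. The policy derivative comes from a separate calculation in the non-Markov model. The projection uses the tangent space framework of \citet{PG}. We use none of these. Our bound on the variance does follow KU's martingale argument.

\citet{Kennedy} and \citet{LMTP} treat natural policies without the Markov assumption, where the gradient is unique. For pre-specified policies in Markov models, \citet{Liao} differentiate the Bellman equation, and \citet{SDRL} use Riesz representers for the Bellman operator. \citet{CKB} derive gradients from general Neyman orthogonal estimating functions. Applying their theorem would require showing that the nuisances are differentiable along submodels with dense scores and that $J$ is Hellinger Lipschitz. With \eqref{eq:idea}, the density ratios never move and the value functions need only be continuous.

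The ingredients of \eqref{eq:idea} have precedents. The telescoping is that of the performance difference lemma \citep{KL}. Unbiasedness when either nuisance is correct is double robustness, closest here to the mixed bias property of \citet{RSR}. \citet{Tang} use a statistic of the same form for a pre-specified policy and a known behavior policy. For $H=1$, \citet[Remark~3]{SSK} write the tilted value function as a ratio of two regressions, which is equivalent to \eqref{eq:bellman}. Identities without remainder are classical for linear parameters in convex models \citep{vdL}. Our contribution is to observe that such an identity holds for natural policies in a TMDP, and that it gives the whole theorem with little further work.

\section{Efficiency Bounds}\label{sec:bounds}

A \emph{regular submodel} with \emph{score} $g$ is a path $P_\theta\in\cm$ with $P_0=P$ whose densities satisfy $(\sqrt{p_\theta}-\sqrt p)/\theta\to g\sqrt p/2$ in $L_2$ of a dominating measure. A \emph{gradient} is a mean-zero $\psi\in L_2(P)$ such that $(J(P_\theta)-J)/\theta\to\E[\psi g]$ along every regular submodel. The EIF is the gradient of least norm, and its variance is the \emph{efficiency bound}. See \citet[Section~25.3]{vdV} for its interpretation as a lower bound for regular estimators.

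For comparison, set
\begin{align*}
\phi_\PR&=v_1-J+\sum_{t=1}^H\mu_t(r_t+v_{t+1}-q_t),&\Upsilon_\PR&=\var[\phi_\PR].
\end{align*}
These are the EIF and the bound when $\epol$ is pre-specified \citep{DRL}. In the proofs they serve only as notation.

\subsection{Tilting Policies}

\begin{theorem}\label{thm:tilt}
For the policy in \cref{def:tilt}, the EIF of $J$ in $\cm$ is
\[
\phi_\TI=-J+\sum_{t=1}^H\{\mu_t(r_t-v_t)+\mu_{t-1}v_t\}.
\]
The efficiency bound is
\[
\Upsilon_\TI=\var[v_1]+\sum_{t=1}^H\E[\var[\mu_t(r_t+v_{t+1}-v_t)\mid s_t]]\le \tfrac14CC'R_{\max}^2H^2.
\]
\end{theorem}

\begin{remark}[Comparison to KU's Theorem~2]\label{rem:center}
The EIF is the one KU state, and the upper bound is theirs divided by four. Their displayed variance omits $-v_t$, although their derivation of the upper bound includes it. The term cannot be dropped, because $\mu_tv_t$ depends on $a_t$. For example, take one state, $r_t\equiv1$, and the same nontrivial tilt of the same behavior policy at each step. Then $\phi_\TI=0$. The uncentered expression equals $\var[\eta_1]\sum_{j=1}^Hj^2$, which is positive and exceeds $CC'R_{\max}^2H^2$ for large $H$. For $H=1$ and exponential tilts, the centered formula agrees with \citet[Theorem~1]{SSK}.
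\end{remark}

\subsection{Modified Treatment Policies}

\begin{theorem}\label{thm:mod}
For the policy in \cref{def:mod}, the function
\[
\phi_\MO=-J+\sum_{t=1}^H\{\mu_t(r_t-q_t)+\mu_{t-1}q_t^\tau\}
\]
is a gradient of $J$ in $\cm$, with variance
\[
\Upsilon_\MO=\var[q_1^\tau]+\sum_{t=1}^H\E[\mu_t^2\var[r_t+q^\tau_{t+1}\mid s_t,a_t]]\le\tfrac14CC'R_{\max}^2H^2.
\]
The EIF is $\phi^*_\MO=\phi_\PR+\sum_{t=1}^Hw_t(q_t^\tau-v_t)$, and the efficiency bound is
\begin{align*}
\Upsilon^*_\MO&=\Upsilon_\PR+\sum_{t=1}^H\E[w_t^2\var[q_t^\tau\mid s_t]]\\
&=\Upsilon_\MO-\sum_{t=1}^H\E\big[\var[\mu_{t-1}\mid s_t]\,\var[q_t^\tau\mid s_t]\big].
\end{align*}
\end{theorem}

The maps $\tau_t$ need not be invertible or smooth.

\begin{remark}[Comparison to KU's Theorem~3]\label{rem:counter}
KU state that $\phi_\MO$ is the EIF. This holds exactly when the last sum vanishes. For a counterexample, take $H=2$, one state and binary actions, with
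\[
\bpol_1(1)=\tfrac13,\quad\bpol_2(1)=\tfrac12,\quad\tau_1(a)=1-a,\quad\tau_2(a)=a,\quad r_1=0,\quad r_2=a_2.
\]
Then $\E[\mu_1^2]=3/2$, so $\phi_\MO=\mu_1(a_2-\frac12)$ has variance $3/8$. On the other hand, $\phi^*_\MO=a_2-\frac12$ has variance $1/4$. The model makes $a_2$ independent of $a_1$, so weighting by $\mu_1$ only adds noise.
\end{remark}

\begin{remark}[Bandit and non-Markov cases]
The two gradients coincide if $H=1$, or if $s_t$ determines $(s_{t-1},a_{t-1})$. The correction therefore does not affect the bandit or full-history formulas, such as that of \citet{LMTP}.
\end{remark}

\section{Efficient and Doubly Robust Estimation}\label{sec:est}

We use cross-fitting \citep{DML}, as KU do. Divide the sample into a fixed number of nearly equal folds, and evaluate each trajectory using nuisances fitted on the other folds. Let $\hat J$ be the sample average of
\begin{align*}
\hat\Psi_\TI&=\sum_{t=1}^H\{\hat\mu_t(r_t-\hat v_t)+\hat\mu_{t-1}\hat v_t\},\quad\text{or}\\
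\hat\Psi^*_\MO&=\sum_{t=1}^H\{\hat\mu_t(r_t-\hat q_t)+\hat\mu_{t-1}\hat q^\tau_t\}-\sum_{t=1}^H(\hat\mu_{t-1}-\hat w_t)(\hat q_t^\tau-\hat v_t),
\end{align*}
according to the type of policy, where $\hat\mu_0=1$. For tilting policies we require $\hat\mu_t$ to be $u_t(a_t)$ times a function of $s_t$. Over all times and folds, let $\alpha$ be the largest $L_2$ error of the density ratio estimates used, and let $\beta$ be that of the $v$- and $q$-function estimates used.

\begin{theorem}[Efficiency and double robustness]\label{thm:est}
Suppose that the nuisance estimates are bounded by a constant. If either $\alpha=o_p(1)$ or $\beta=o_p(1)$, then $\hat J\to J$ in probability. If both hold and $\alpha\beta=o_p(n^{-1/2})$, then $\sqrt n(\hat J-J)$ converges in law to $\mathcal N(0,\Upsilon_\TI)$ or $\mathcal N(0,\Upsilon^*_\MO)$, respectively.
\end{theorem}

\begin{remark}[Comparison to KU's estimators]
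KU's tilting estimator is the case in which $\hat\mu_t$ and $\hat v_t$ are built from estimates of $w_t$, $q_t$ and $\bpol_t$. By \cref{thm:est}, one may also estimate $v_t$ directly. Their modified treatment estimator uses only the first sum in $\hat\Psi^*_\MO$.
\end{remark}

\section{Conclusions}\label{sec:conc}

For both types of natural policy, the density ratios of the true law are valid weights in the Bellman equation of every other law in the model. This fact gives the gradient, its variance and the double robustness of the estimators. We have treated only the finite-horizon problem. It would be interesting to know which other transformations of the behavior policy have the same property.

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proofs}\label{sec:proofs}

To treat the two policies together, for $1\le t\le H$ put
\[
\begin{array}{llll}
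\text{tilting:}&x_t=s_t,&y_t=s_t,&f_t=v_t;\\
\text{modified treatment:}&x_t=(s_t,a_t),&y_t=(s_t,\tau_t(s_t,a_t)),&f_t=q_t.
\end{array}
\]
Let $x_0,x_{H+1},y_{H+1}$ be constants, and let $r_0=0$, $f_0=J$, $f_{H+1}=0$. Let $\F_t$ be the history up to and including $x_t$, with $\F_0$ trivial and $\F_{H+1}$ the whole trajectory. Define
\[
\delta_t=r_t+f_{t+1}(y_{t+1})-f_t(x_t),\qquad \phi=\sum_{t=0}^H\mu_t\delta_t.
\]
Regrouping terms shows that $\phi$ is $\phi_\TI$ in the first case and $\phi_\MO$ in the second.

\subsection{Warm-up}

\begin{lemma}\label{lem:two}
Let $0\le t\le H$.
\begin{itemize}
\item[(a)] For bounded $h$, we have $\E[\mu_th(x_t,r_t,y_{t+1})]=\Ee[h(x_t,r_t,x_{t+1})]$.
\item[(b)] Let $P'\in\cm$, and mark its quantities with primes. Then $\E'[\mu_t\delta'_t\mid\F_t]=0$, where $\mu_t$ is still the density ratio of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t=0$, both parts hold because $y_1$ has under the behavior policy the law that $x_1$ has under the evaluation policy. Let $t\ge1$.

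(a) Weighting by $\mu_t$ gives $(s_t,a_t)$ its law under $\Pe$. Given $(s_t,a_t)$, the law of $(r_t,y_{t+1})$ under $P$ is that of $(r_t,x_{t+1})$ under $\Pe$.

(b) For tilting, the Bellman equation of $P'$ reads $\E'[\eta'_t\delta'_t\mid\F_t]=0$. We have $\mu_t=(w_tz'_t/z_t)\eta'_t$, and the factor in parentheses depends only on $s_t$. For modified treatment, the Bellman equation reads $\E'[\delta'_t\mid\F_t]=0$, and $\mu_t$ is $\F_t$-measurable.
\end{proof}

The second lemma is standard. We write $(\E_\theta-\E)[h]$ for $\E_\theta[h]-\E[h]$.

\begin{lemma}\label{lem:path}
Let $P_\theta$ be a regular submodel with score $g$, and let the functions $h_\theta$ be uniformly bounded. Then $(\E_\theta-\E)[h_\theta]=O(|\theta|)$. If also $\E|h_\theta-h|\to0$, then $(\E_\theta-\E)[h_\theta]/\theta\to\E[hg]$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $(p_\theta-p)/\theta=(\sqrt{p_\theta}+\sqrt p)(\sqrt{p_\theta}-\sqrt p)/\theta\to gp$ in $L_1$. So $(\E_\theta-\E)[h_\theta]/\theta=\E[h_\theta g]+o(1)$. Finally, bounded functions that converge in $L_1(P)$ converge in $L_2(P)$.
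\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}

\begin{proof}[Proof of \cref{thm:tilt}]
The first two steps apply to both types of policy.

\medskip\noindent\textbf{Step 1: $\phi$ is a gradient.}
Take a regular submodel, mark its quantities with a superscript $\theta$, and put $h_\theta=\sum_{t=0}^H\mu_t\delta_t^\theta$. These functions are uniformly bounded, since $0\le f_t^\theta\le HR_{\max}$. \Cref{lem:two}(b) gives $\E_\theta[h_\theta]=0$, and in particular $\E[\phi]=0$. \Cref{lem:two}(a) gives
\begin{equation}\label{eq:tele}
\E[h_\theta]=\Ee\Big[\sum_{t=0}^H\{r_t+f^\theta_{t+1}(x_{t+1})-f^\theta_t(x_t)\}\Big]=J-J^\theta.
\end{equation}
Therefore
\[
J^\theta-J=(\E_\theta-\E)[h_\theta].
\]
By \cref{lem:path}, it remains to check that $\E|h_\theta-\phi|\to0$.

Put $\epsilon_t=\Ee|f_t^\theta(x_t)-f_t(x_t)|$ and $\sigma_t=\sgn\{f_t^\theta(x_t)-f_t(x_t)\}$. Then
\[
\epsilon_t-\epsilon_{t+1}\le\E[\sigma_t\mu_t(\delta_t-\delta_t^\theta)]=(\E_\theta-\E)[\sigma_t\mu_t\delta_t^\theta]=O(|\theta|).
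\]
The inequality follows from \cref{lem:two}(a). The equality holds because $\E[\sigma_t\mu_t\delta_t]=0=\E_\theta[\sigma_t\mu_t\delta^\theta_t]$ by \cref{lem:two}(b). Since $\epsilon_{H+1}=0$, every $\epsilon_t$ tends to zero. By \cref{lem:two}(a) again, $\E|h_\theta-\phi|\le\sum_{t=0}^H(\epsilon_t+\epsilon_{t+1})\to0$.

\medskip\noindent\textbf{Step 2: The variance and its order.}
By \cref{lem:two}(b) with $P'=P$, the $\F_{t+1}$-measurable terms $\mu_t\delta_t$ are martingale differences. Hence
\[
\var[\phi]=\sum_{t=0}^H\E[\mu_t^2\delta_t^2]=\sum_{t=0}^H\E[\var[\mu_t\delta_t\mid x_t]],
\]
which is $\Upsilon_\TI$ or $\Upsilon_\MO$. By $\mu_t\le CC'$ and \cref{lem:two}(a),
\[
\var[\phi]\le CC'\sum_{t=0}^H\Ee[\{r_t+f_{t+1}(x_{t+1})-f_t(x_t)\}^2]=CC'\,\var_{\Pe}\Big[\sum_{t=1}^Hr_t\Big].
\]
The equality holds because the terms in braces are the increments of the martingale $\Ee[\sum_kr_k\mid\F_t]$. The total reward lies in $[0,HR_{\max}]$, so its variance is at most $R_{\max}^2H^2/4$.

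\medskip\noindent\textbf{Step 3: $\phi_\TI$ is a score.}
With $k_t=\mu_t(q_t-v_t)$, the function $\phi_\TI=\phi_\PR+\sum_tk_t$ equals
\begin{equation}\label{eq:score}
(v_1-J)+\sum_{t=1}^H\Big\{k_t+\mu_t(r_t-\E[r_t\mid s_t,a_t])+\mu_t(v_{t+1}-\E[v_{t+1}\mid s_t,a_t])\Big\}.
\end{equation}
There is one term for each factor of $P$ in \eqref{eq:law}. Each term is bounded, depends only on the variables of its factor, and integrates to zero against that factor. Multiply each factor by $1+\theta\cdot(\text{its term})$. For small $\theta$ the multipliers lie in $[\frac12,\frac32]$, so the resulting law is in $\cm$. Its density relative to $P$ is $1+\theta\phi_\TI+O(\theta^2)$ uniformly, so we have a regular submodel with score $\phi_\TI$.

Along this submodel, any gradient $\psi$ satisfies $\E[\psi\phi_\TI]=\E[\phi_\TI^2]$, by Step~1. Thus $\|\psi\|_2^2=\|\phi_\TI\|_2^2+\|\psi-\phi_\TI\|_2^2$, and $\phi_\TI$ is the EIF.
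\end{proof}

Each term of \eqref{eq:score} is centered given the preceding part of the trajectory, so the terms are orthogonal. Its variance is therefore $\Upsilon_\PR+\sum_t\E[k_t^2]$, as recorded in \cref{tab:bounds}.

\begin{proof}[Proof of \cref{thm:mod}]
Steps 1 and 2 prove the claims about $\phi_\MO$. Put $b_t=q_t^\tau-v_t$ and $Z_t=\mu_{t-1}-w_t$. Then
\[
\phi_\MO=\phi_\PR+\sum_{t=1}^H\mu_{t-1}b_t=\phi^*_\MO+\sum_{t=1}^HZ_tb_t.
\]
\Cref{lem:two}(a) gives $\E[\mu_{t-1}\mid s_t]=w_t$. Since $a_t$ depends on the past only through $s_t$,
\begin{equation}\label{eq:Zb}
\E[Z_t\mid s_t,a_t]=0,\qquad\E[b_t\mid s_1,a_1,r_1,\dots,s_t]=0.
\end{equation}

\medskip\noindent\textbf{$\phi^*_\MO$ is a gradient.}
We show that $\E[Z_tb_tg]=0$ for the score $g$ of any regular submodel. Let $m_\theta=\E_\theta[b_t\mid s_t]$. By \cref{lem:path},
\[
\E_\theta|m_\theta|=(\E_\theta-\E)[\sgn(m_\theta)b_t]\to0,
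\]
and so $\E|m_\theta|\to0$ by the same lemma. The function $Z_t(b_t-m_\theta)$ has mean zero under $P_\theta$ by the Markov property, and under $P$ by \eqref{eq:Zb}. Applying \cref{lem:path} to it gives $\E[Z_tb_tg]=0$.

\medskip\noindent\textbf{Efficiency bound.}
The function $\phi^*_\MO$ is \eqref{eq:score} with $k_t=w_tb_t$, which is bounded and integrates to zero against $\bpol_t$. The argument of Step~3 shows that it is the EIF, and its variance is $\Upsilon_\PR+\sum_t\E[w_t^2b_t^2]$. The same orthogonality gives $\Upsilon_\MO=\Upsilon_\PR+\sum_t\E[\mu_{t-1}^2b_t^2]$. Since $\mu_{t-1}$ and $b_t$ are independent given $s_t$, the difference is $\sum_t\E[\var[\mu_{t-1}\mid s_t]\var[q_t^\tau\mid s_t]]$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of \cref{thm:est}]
Fix a fold and condition on the other folds. For $1\le t\le H$, let $\hat\delta_t$ be $\delta_t$ with $\hat f$ in place of $f$, where $\hat f_{H+1}=0$. Put
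\[
\hat\Psi=\hat f_1(y_1)+\sum_{t=1}^H\hat\mu_t\hat\delta_t.
\]
This is $\hat\Psi_\TI$, or the first sum in $\hat\Psi^*_\MO$.

If $\hat\mu_t$ is replaced by $\mu_t$, the mean of $\hat\Psi$ telescopes to $J$ as in \eqref{eq:tele}. The proof of \cref{lem:two}(b) also applies to the weights $\hat\mu_t$, by their required form, so $\E[(\hat\mu_t-\mu_t)\delta_t]=0$. Therefore
\[
\E[\hat\Psi]-J=\sum_{t=1}^H\E[(\hat\mu_t-\mu_t)(\hat\delta_t-\delta_t)]=O(\alpha\beta).
\]
For modified treatment policies, the last step uses $\|\hat q_t^\tau-q_t^\tau\|_2^2=\E[\eta_t(\hat q_t-q_t)^2]\le C\beta^2$. In that case put also $\hat Z_t=\hat\mu_{t-1}-\hat w_t$ and $\hat b_t=\hat q_t^\tau-\hat v_t$. By \eqref{eq:Zb}, the terms of the second sum in $\hat\Psi^*_\MO$ have mean
\[
\E[\hat Z_t\hat b_t]=\E[(\hat Z_t-Z_t)(\hat b_t-b_t)]=O(\alpha\beta).
\]

Let $\phi^*$ be the relevant EIF. By boundedness, the function being averaged differs from $J+\phi^*$ by $O(\alpha+\beta)$ in $L_2$. Chebyshev's inequality on each fold now gives
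\[
\hat J-J=\mathbb P_n\phi^*+O_p\big(\alpha\beta+n^{-1/2}(\alpha+\beta)\big),
\]
where $\mathbb P_n$ denotes the sample average. Since $\alpha$ and $\beta$ are bounded, the two claims follow from the law of large numbers and the central limit theorem.
\end{proof}

\end{document}
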